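# Subexponential-Time Planning for Rover Exploration POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We present tile outline planning (TOP), an algorithm for POMDPs in which a rover on a grid senses and works on $k$ independent hidden sites. This class includes *RockSample*, with any rock layout and any sensor efficiency that decreases with distance. Let $H=1/(1-\gamma)$. For all fixed $\epsilon,\beta>0$, TOP returns a policy with certified regret at most $\epsilon H$ against the fully adaptive optimum, in expected time $2^{O(\min(H,k)^\beta)}$ times a polynomial. To our knowledge, all earlier time bounds for this guarantee are exponential in $H$ or in $k$. The proof shows that observations need only influence the rover's decisions locally. It then solves the remaining routing problem, in which the direction and order of repeated passes both matter.

## 1 INTRODUCTION

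POMDP planners face two sources of exponential growth: the number of hidden states and the depth of the search tree. [Smith and Simmons, 2004] attacked both with heuristic search value iteration (HSVI), which returns a policy together with a bound on its regret. They also introduced *RockSample* to measure progress toward planning for real robots. HSVI's time bound is exponential in the horizon, and each of its $\alpha$ vectors has more than $2^k$ entries when there are $k$ rocks.

We ask whether the rover's problem really requires this growth. At any fixed normalized accuracy, we prove that it does not: the exponent can be reduced to an arbitrarily small power of the horizon.

There are two obstacles. The first is adaptivity, since one observation can change the entire remaining route. We show that a near-optimal policy can fix its passes through constant-size tiles in advance and adapt only within each tile.

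The second is order. A rover may sense a rock on one pass and sample it on another, so the value of a tile depends on the order and direction of its passes. Approximation schemes for Euclidean tours reverse and reorder pieces of a route, which destroys this value. We instead optimize a relaxation that matches passes only statistically. We then convert its solution into a single route while preserving almost all local orders.

TOP has weaknesses. Its guarantee is additive, so it says little when rewards are very sparse. Its constants are enormous, and we report no experiments.

Section 2 states the model and the theorem, Section 3 describes TOP, and Section 4 contains the proofs. Section 5 applies the result to *RockSample*.

## 2 ROVER EXPLORATION POMDPS

The *map* is a rectangle of cells in $\mathbb Z^2$, with $k$ *sites* in distinct cells. The rover knows its position. In each step it either moves to an adjacent cell, with no reward or observation, or performs an *operation* on one site.

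The *history* of a site is the sequence of its operations and observations. An operation's reward and observation distribution depend only on the operation and that history. Thus each site can be any POMDP, independent of the others and frozen when left alone, with rewards averaged over its current belief. We make two assumptions.

1. *Finite resources:* Rewards are nonnegative and sum to at most 1 along any history of a site.
2. *Range:* Each operation is available from a given set of cells. Either this set lies within distance $r$ of the site, or it is a disk of any radius centered at the site and the operation has zero reward.

The input has size $\sigma$ and lists the map, operations and observations. We assume that probabilities and rewards for histories of bounded length can be computed in polynomial time.

Let $V^\pi$ be the expected discounted reward of policy $\pi$ from the initial belief, and let $V^*$ be the optimum over all history-dependent policies. Values lie in $[0,H]$, where $H=1/(1-\gamma)$.

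**Theorem 1.** *Fix $\epsilon,\beta>0$ and $r$. A randomized algorithm returns, for any rover exploration POMDP, a policy $\pi$ and numbers satisfying*
$$\underline V\le V^\pi\le V^*\le \bar V\le \underline V+\epsilon H .$$
*Its expected running time is $2^{O(\min(H,k)^\beta)}\sigma^{O(1)}$, with constants depending on $\epsilon$, $\beta$ and $r$.*

## 3 TILE OUTLINE PLANNING

Take $1/\epsilon$ to be a large integer, and set
$$\Delta=\lceil\epsilon H\rceil,\qquad \Phi=\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil,\qquad T=\Phi\Delta .$$
Rewards after the first $T$ steps contribute at most $\epsilon T$. We divide these steps into $\Phi$ *phases* of length $\Delta$, and give rewards in phase $p=0,1,\dots$ the *weight* $\gamma^{p\Delta}$.

We aim for a gap of $O(\epsilon T)$ and rescale $\epsilon$ at the end. We may assume $T$ exceeds any constant we need, because otherwise exhaustive search to depth $T$ takes polynomial time.

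> **Algorithm 1** $\pi=\mathrm{TOP}(\epsilon)$.
>
> 1. For each tiling in §3.1, compute an outline of maximum value (§3.2).
> 2. Keep the best outline. Set $\bar V$ to its value plus $12\epsilon T$.
> 3. Serialize it (§3.3), obtaining $\pi$ and $\underline V$. Repeat this step until $\bar V-\underline V\le20\epsilon T$.

### 3.1 ITINERARIES

A *tiling* divides the plane into $L\times L$ tiles. We try all offsets and all sides $L=L_0(2/\epsilon)^i$ with $1\le i\le1/\epsilon$. Here $L_0\ge r$ is a sufficiently large constant.

An operation is *inside* if the rover is in the site's tile, *far* if the rover is more than $2L$ from the site, and *stray* otherwise. A far operation has zero reward and is available throughout the site's tile.

Cut a sequence of $T$ actions into *visits*, which are maximal intervals of steps that start in one tile and lie in one phase. For each visit, record:

- its *stamp*, the time of its first step;
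- its *tail* and *head*, the positions before and after it;
- its *budget*, the number of its moves and inside operations, plus the number of far operations on this tile's sites since the tile's previous visit (or since the start).

The list of these records is the *itinerary*. Far operations are thus postponed to the next visit. In particular,
$$\text{the budgets in phases }0,\dots,p\text{ sum to at most }(p+1)\Delta. \tag{1}$$

The visits to one tile define a small planning problem. In each visit, in stamp order, the rover is placed at the tail and must reach the head within the budget. It may operate only on that tile's sites. The *value of the tile* is the optimal expected weighted reward in this problem. The value of an itinerary is the sum over tiles.

Let $c=L^2/\epsilon$. A tile is *active* if its number of visits plus their total budget is at most $c$. Its value and optimal policy can then be found by exhaustive search in polynomial time. We declare the other tiles *idle*, count their value as zero, and reduce each of their budgets to the $\ell_1$ distance from tail to head. An itinerary has at most $2T/c$ idle tiles, each originally worth at most $L^2$, so this loses at most $2\epsilon T$.

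### 3.2 OUTLINES

From now on, lengths are measured in tile sides. Constants in $O(\cdot)$ may depend on $\epsilon$ and $r$, but not on $T$ or on the large constant integer $K$ used below. Set
$$J=K^3,\quad \delta=K^{-4},\quad m=\delta^{-12},\quad \rho=\epsilon/c,\quad h=\lceil\rho^{-1}\ln(1/\delta)\rceil .$$
Let $b$ be the least even integer with $b^J\ge3T$, and set
$$s_j=b^j,\quad B=\lceil T^{1/K}\rceil,\quad Z=b^{4K}B^h,\quad \Theta=ZBb^9,\quad R=\Theta\, b^{8K^2+4}.$$
Then $R=T^{O(\log K/K)}$. Since $T$ is large, $b$ exceeds any fixed function of $\epsilon$, $r$ and $K$.

A *region* of level $j$ is a rectangle of tiles with sides at most $s_j$, so regions of level 0 are tiles. The *root* has level $J$ and contains all cells reachable in $T$ steps. A *hierarchy* partitions each region of level $j\ge1$ into at most $9b^2$ children of level $j-1$. The *$j$-ports* are the squares of a grid of side $\delta s_j$. These grids are nested.

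An *arc* of a region $Q$ consists of a stamp, a tail in $Q$, and a head in or adjacent to $Q$. The arcs of a tile are visits, so they also have budgets, each at least the distance from tail to head.

An *outline* consists of a hierarchy, a multiset $F_Q$ of arcs for each region, and a label, *exact* or *pooled*, on each region of positive level. We write $F_Q(A)$ for the arcs with stamps in a set $A$, and $n_P$ for the total number of arcs of $P$'s children.

Let $P$ have level $j$. At each $(j-1)$-port, count heads minus tails over the children's arcs with stamps in $A$, and subtract the same count for $F_P(A)$. The $\ell_1$ norm of the result is the *imbalance* of $A$. An outline must satisfy five conditions.

- **(O1)** Each $F_Q$ has at most $T$ elements, at most $R^2$ of them distinct. No stamp occurs in it more than $1+|F_Q|/R$ times.
- **(O2)** If $P$ is exact, then $n_P\le R$ and its children's arcs have distinct stamps. In stamp order, they split into consecutive paths, each within one phase. $F_P$ has one arc per path, with the path's first stamp, first tail and last head.
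- **(O3)** If $P$ is pooled, then $|F_P|\le n_P$, and every phase occurring among its children's arcs occurs in $F_P$. Every initial interval of stamps has imbalance at most $2+4n_P/R$.
- **(O4)** The root is exact. Its arcs, one per phase, form a path from the rover's starting cell. Each tile is either active with distinct stamps, or idle. The budgets satisfy (1).
- **(O5)** The total *charge* is at most $15T/K$. A pooled region $P$ of level $j$ is charged $\delta n_Ps_{j-1}+\delta\Theta s_j$, plus $|F_P|s_j$ if its parent is exact.

The value of an outline is the total value of its active tiles. By (1), it is at most $T$.

### 3.3 SERIALIZATION

A *route* is a sequence of visits together with a start point and an end point. Its *waste* is the total length of its gaps: from the start to the first tail, from each head to the next tail, and from the last head to the end. An empty route wastes the distance from start to end.

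A list of routes *covers* $F_Q(A)$ if its starts are the tails of $F_Q(A)$ and its ends are the heads, as multisets. The pairing of starts with ends may differ. If $F_Q(A)$ is empty, a covering list is a single closed route based in $Q$.

**The time tree.** Place the stamps of each phase, in order, at the leaves of a $B$-ary tree of depth $K$. Mark each internal node *parallel* independently with probability $\rho$. Write $t\prec t'$ if $t<t'$ and either the phases differ or the lowest common ancestor is not parallel. Serialization will respect this partial order, and is free to interleave the subtrees of a parallel node.

**Blocks.** For a pooled region $P$, let $\mu_P(v)$ count its children's arcs with stamps below node $v$. A tree edge $v\to u$ is *heavy for $P$* if $\mu_{P'}(u)>\mu_{P'}(v)/b^3$, where $P'$ is $P$ or any pooled ancestor of $P$. Otherwise it is *light*.

To find the *block* of $P$ containing a stamp $t$, descend toward $t$. At each node $v$, apply the first rule that fits.

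- (a) If $v$ is a leaf, the block is $\{t\}$.
- (b) If $h$ light edges have been traversed, the block is the set of all stamps below $v$.
- (c) If $v$ is parallel and the next edge is light, the block is the set of stamps in the subtrees reached from $v$ by light edges. We call it a *bundle*.
- (d) Otherwise, continue down.

The blocks partition the stamps. Algs. 2 and 3 use them to build routes by mutual recursion.

> **Algorithm 2** $\mathrm{route}(e)$, for an arc $e$ of a tile or exact region $P$.
>
> 1. If $P$ is a tile, return the route consisting of the visit $e$.
> 2. Otherwise $e$ represents a path of children's arcs $e'$. Concatenate one route for each $e'$. If its child is not pooled, use $\mathrm{route}(e')$.
> 3. If its child $Q$ is pooled, use a route from the tail of $e'$ to its head. This route is empty unless $e'$ is the first arc of $Q$ in its phase. In that case it contains, in order, all of $\mathrm{list}(Q,\text{that phase})$.

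> **Algorithm 3** $\mathrm{list}(P,A)$ returns a list covering $F_P(A)$.
>
> 1. If $P$ is not pooled, return $\mathrm{route}(e)$ for $e\in F_P(A)$ in stamp order, or an empty closed route if there are none.
> 2. Otherwise, split $A$ into *atoms*, its nonempty intersections with the blocks of $P$.
> 3. For each atom and each child $Q$, form *groups*. If the atom's block is a bundle, deal its subtrees into $m$ groups, always adding to the group with the fewest arcs of $F_Q$. Otherwise the atom is one group. Call $\mathrm{list}(Q,\cdot)$ on each nonempty group.
> 4. Merge the lists of each atom using Lemma 4.
> 5. Concatenate the results, ordering atoms by least stamp. Splice each surplus closed route into a neighboring route.

Concatenating the routes of the root's arcs gives an order on all visits. An active tile is *spoiled* if its visits are not in stamp order.

The policy $\pi$ follows this order and crosses gaps by shortest paths. In each unspoiled active tile it runs that tile's optimal policy. In every other visit it goes directly from tail to head. If the gaps take $W$ steps in total, we set
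$$\underline V=\Big(1-\frac{\Delta+W}{H}\Big)\cdot(\text{total value of the unspoiled active tiles}).$$

## 4 THEORETICAL RESULTS

Theorem 1 follows from Lemmas 1, 2, 3 and 5. Lemma 4 is the merging step used in alg. 3.

- **Lemma 1 (adaptivity is local).** *For one of the tilings, some itinerary has value at least $V^*-10\epsilon T$.*

- **Lemma 2 (outlines lose nothing).** *Every itinerary has an outline with the same active tiles and the same visits to them.*

- **Lemma 3 (outlines can be optimized).** *An outline of maximum value can be found in time $T^{O(b^2R^2)}\sigma^{O(1)}$.*

- **Lemma 4 (merging).** *Let $P$ be pooled of level $j$, and let $A$ have imbalance $\iota$. For each child $Q$, suppose $A$ is split into at most $m$ groups $G$, with a list covering each $F_Q(G)$. Put*
$$a_Q=|F_Q(A)|,\qquad \lambda_Q=\max_G|F_Q(G)|,\qquad f=|F_P(A)| .$$
*A randomized polynomial-time procedure combines all these routes into a list covering $F_P(A)$, preserving the order within each given list. The expected added waste is*
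$$O\Big(\delta f+\sum_Q\big(\delta a_Q+\min\{a_Q,\delta^{-11}\lambda_Q\}\big)+b\iota+b^8\Big)\,s_{j-1}.$$

- **Lemma 5 (outlines can be executed).** *Serialization orders all visits of an outline, phase by phase, with expected waste $O(T/K)$. Each active tile is spoiled with probability at most $\epsilon$.*

### 4.1 PROOF OF LEMMA 1

Run an optimal deterministic policy for $T$ steps, and choose $L$ and the offset uniformly and independently of the run.

The intervals $(\epsilon L,2L]$ are disjoint for different $L$, so the distance of a given operation lies in the chosen interval with probability at most $\epsilon$. At distance at most $\epsilon L$, a tile boundary separates rover and site with probability at most $2\epsilon$. The expected number of stray operations is therefore at most $3\epsilon T$.

Given $L$, the expected number of visits is at most $\Phi+T/L$. So, except with probability $\epsilon$, there are at most $T/\sqrt L$ visits. Specifying stamps, heads and budgets shows that the number of such itineraries is at most
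$$\exp\big(O(T\log L/\sqrt L)\big)\le\exp(\epsilon^2T/4).$$
The constant in the first expression is absolute, and the inequality holds for large $L_0$.

Fix a tiling and one such itinerary $I$. Call the run *consistent* while its actions can be completed to a sequence with itinerary $I$. During this time, let $\Psi_t$ be the weighted reward collected before step $t$, plus the optimal values of what remains of all the tile problems. The remaining problems use the current site histories, with each budget reduced by the steps already counted in it. Consistency makes them feasible. Initially $\Psi$ is the value of $I$. If the run has itinerary $I$, then $\Psi_T$ is its weighted reward.

Changing one site's history changes a tile's remaining value by at most 1. Indeed, a policy for one history can be run from the other by simulating that site privately, which forfeits only that site's rewards.

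A move or inside operation is a legal step in the current tile's problem. A far operation is a legal first step in the next visit to its tile; if there is no next visit, that tile's remaining value is zero. None of these actions increases $\Psi$ in expectation. A stray operation increases it by at most 2.

Let $\xi_t=\Psi_{t+1}-E[\Psi_{t+1}\mid\text{past}]$, and set $\xi_t=0$ from the first inconsistent action on. These are martingale differences. Each observation affects only one site, so $|\xi_t|\le1$. Azuma's inequality gives
$$\Pr\Big(\sum_t\xi_t>\epsilon T\Big)\le\exp(-\epsilon^2T/2).$$

Now take a union bound over $I$. Except with total probability $2\epsilon$, the weighted reward is at most the best itinerary value for the chosen tiling, plus $\epsilon T$, plus twice the number of stray operations. It is always at most $T$, and its expectation is at least $V^*-\epsilon T$. Taking expectations proves the lemma. ∎

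### 4.2 PROOF OF LEMMA 2

**The hierarchy.** Let $M(P)$ be the number of visits in $P$. Consecutive visits lie in equal or adjacent tiles, so each consecutive pair crosses at most one line of the tiling.

For $P$ of level $j\ge2$, divide its interior vertical lines into consecutive batches of $s_{j-1}/2$, ignoring an incomplete last batch. From each batch, choose a line with the fewest crossings inside $P$. Do the same horizontally. The chosen lines cut $P$ into at most $(2b+1)^2$ rectangles with sides at most $s_{j-1}$. At level 1, cut along every line. In both cases the number $X_P$ of crossings of chosen lines satisfies
$$X_P\le 2M(P)/s_{j-1}.$$

Give $F_P$ one arc for each maximal run of consecutive visits within $P$ and within one phase. Then $|F_P|\le n_P\le|F_P|+X_P$. Define the *density*
$$d(P)=M(P)/s_j+|F_P| .$$
Summing the crossing bounds over levels gives, for $i<j$,
$$\sum_{Q\subseteq P\text{ of level }i}d(Q)s_i\ \le\ 5M(P)+|F_P|s_i\ \le\ 5d(P)s_j. \tag{2}$$
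In particular, $n_P$ and the density of each child are at most $b^2d(P)$. At the root, the middle expression is at most $6T$, since $s_J=O(T)$. The root's density is at most $\Theta$.

**The labels.** Let $N=K^2$ and $\theta_i=\Theta b^{4i}$. We will choose $i\in\{N+1,\dots,2N\}$.

Along a chain of regions from the root down to level 1, a *stretch* is a maximal consecutive sequence with density above $\Theta$. Its first region with density above $\theta_i$, if any, is *critical*. Label the later regions of that stretch pooled, and label all other regions exact. These labels depend only on a region and its ancestors.

An exact region has density at most $b^2\theta_i$, so it has $n_P\le R$. Every exact parent of a pooled region is critical.

**The charge.** Pooled regions have density above $\Theta$. By (2), each of the terms $\delta n_Ps_{j-1}$ and $\delta\Theta s_j$ therefore sums to at most $6\delta JT=6T/K$. The remaining charge is at most
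$$\sum_{P\text{ critical}}(|F_P|+X_P)\,s_{j-1},$$
where $j$ is the level of $P$. The $|F_P|$ terms sum to at most $6JT/b\le T/K$. It remains to choose $i$ so that the $X_P$ terms are small.

For a critical $P$, let $U$ be the union of its descendants of positive level with density above $\theta_{i+1}$. By (2), the side bounds of these descendants sum to at most
$$5Jd(P)s_j/\theta_{i+1}\le5Js_{j-1}/b .$$
So, when $j\ge2$, at least half the lines in each batch do not touch $U$. Comparing the chosen line with these lines gives
$$X_Ps_{j-1}\le4M(P\setminus U). \tag{3}$$
This also holds for $j=1$, where $U$ is empty.

Fix a visit, and consider the chain above its tile. If the visit is counted on the right of (3), then the stretch containing $P$ has maximum density in $(\theta_i,\theta_{i+1}]$. Hence each stretch counts the visit for at most one $i$.

Density grows by a factor of at most $b^2$ per level, so such a stretch has at least $2N$ regions. The chain contains at most $J/(2N)$ of them. Summed over all $N$ choices of $i$, the $X_P$ terms total at most $2TJ/N$. For some $i$ they total at most $2TJ/N^2=2T/K$, which proves (O5).

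**Compression.** Conditions (O2) and (O4) now hold. In a pooled region, an initial interval of stamps has imbalance at most 2, arising from the one run that may be in progress.

Suppose $|F_Q|>R$. Then $Q$ is not exact, is not an active tile, and has no exact parent. Within each phase, divide its arcs into consecutive sets of size $\lceil|F_Q|/R\rceil$, allowing a smaller last set. Give every arc the first stamp of its set. For any initial interval, this changes the membership of at most $|F_Q|/R$ arcs. All imbalances thus remain at most $2+4n_P/R$.

If such a $Q$ has level $j\ge1$, also replace all its tails in each $(j-1)$-port by one of them, and likewise its heads. Because ports are nested, this changes no imbalance. Now $F_Q$ has $O((R+\Phi)(b/\delta)^4)\le R^2$ distinct elements. Conditions (O1) and (O3) follow. ∎

### 4.3 PROOF OF LEMMA 3

Use dynamic programming from the tiles upward. A state specifies a region, its level and label, $F_Q$, the total budget in each phase, and the total charge of its proper descendants. It stores the largest attainable value.

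Charges are multiples of $\delta$, so (O1) leaves $T^{O(R^2)}$ states. A transition enumerates at most $9b^2$ child states and checks the conditions, adding the charges of the children. To compute these charges, we also record $n_Q$ in the state. Tile values are computed as in §3.1. ∎

### 4.4 PROOF OF LEMMA 4

We use an elementary fact. Suppose that at every step, with probability $\kappa$, a finite Markov chain is redrawn from its stationary distribution $\nu$. From any start, the number $Y$ of times it is in a set $S$ during $q$ consecutive steps satisfies
$$E\,|Y-q\nu(S)|\le\sqrt{2q/\kappa}. \tag{4}$$
Indeed, the product of two centered indicators $i$ steps apart has expectation at most $(1-\kappa)^i$. Summing these terms bounds the second moment by $2q/\kappa$.

Write $s=s_{j-1}$. Distances within a child are $O(s)$, and distances within $P$ are $O(bs)$. First set aside the closed routes of groups with no arcs. There are at most $9b^2m$ of them, and each can be inserted anywhere at cost $O(bs)$.

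**A random walk.** Form a directed multigraph on the $(j-1)$-ports with three kinds of edge:

- for each remaining route, an edge from its start to its end, belonging to the route's child;
- for each arc of $F_P(A)$, a *return* edge from its head to its tail;
- at most $\iota$ *dummy* edges, chosen to make every in-degree equal to the out-degree.

Let $n\le\sum_Qa_Q+f+\iota$ be the number of edges. The case $n=0$ is trivial. Define a Markov chain on edges, whose step from $e$ has two parts.

1. If $e$ belongs to a child $Q$, then with probability $\delta$ replace $e$ by a uniform edge of $Q$.
2. With probability $\delta/b$, go to a uniform edge of the graph. Otherwise go to a uniform edge leaving the head of $e$.

Both parts preserve the uniform distribution, and (4) applies with $\kappa=\delta/b$.

Now watch the chain only when it is at an edge of $Q$. This induced chain has the uniform distribution on $Q$'s edges as its stationary distribution. After a replacement in part 1, its next state is therefore uniform. So (4) applies to it with $\kappa=\delta$, independently of $b$.

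Start at a uniform edge and keep the first $n$ states as a template for the rover's motion. The jumps in parts 1 and 2, and the gaps within ports, cost $O(\delta ns)$ in expectation. Dummy edges cost $O(b\iota s)$.

**Serving a child.** Call each occurrence of an edge of $Q$ a *request*. The *letter* of a request or route is its pair of ports. There are $O(\delta^{-4})$ letters for $Q$.

Assume $a_Q>0$, and put $D=\lambda_Q/\delta$ and $q=a_Q/D$. Start each list of $Q$ in an independent uniform *round* from $\{1,\dots,D\}$, and let it supply one route per round. In each round between $\lambda_Q$ and $D$, the number of routes with a given letter has mean $q$ times that letter's frequency, and variance at most $q$. The other rounds contain at most $\delta a_Q$ routes in expectation.

Divide the first $a_Q$ requests of the infinite chain into $D$ consecutive rounds of size $\lfloor q\rfloor$ or $\lceil q\rceil$. Within each round, match as many routes as possible to requests with the same letter. By (4), the expected number of unmatched routes in a round between $\lambda_Q$ and $D$ is
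$$O\big(\delta^{-4}\sqrt{(q+1)/\delta}\big)=O(\delta q+\delta^{-10}).$$
The total number of unmatched routes also cannot exceed $a_Q$. Its expectation is thus $O(\delta a_Q+\min\{a_Q,\delta^{-11}\lambda_Q\})$.

The template may contain more or fewer than $a_Q$ requests of $Q$. By (4), the expected difference is at most $\sqrt{2nb/\delta}$. Treat any route matched beyond the template as unmatched.

Execute matched routes at their requests, and cross unmatched requests as gaps. Insert the unmatched routes in round order, as detours. Each goes after the last template request of its own or an earlier round, or before the first request if there is none. Every such gap or detour costs $O(s)$. If $Q$ has no request in the template, one extra trip to it costs $O(bs)$.

Routes of $Q$ now appear in round order, so the order of each list is preserved.

**Restoring the endpoints.** Cut the template at its return edges. For each port, apply (4) to the return edges entering it and to those leaving it. Together with the children, this involves $O(b^2\delta^{-2})$ counts, each with expected error at most $\sqrt{2nb/\delta}$.

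Join consecutive pieces, or add empty ones, until there are $\max(1,f)$ pieces. Assign them the required starts and ends, within the same port whenever possible. Each assignment within a port costs $O(\delta s)$. Each unit of counting error costs $O(bs)$, as do the two ends of the template. The expected cost of all counting errors is
$$O\big(b^3\delta^{-2}\sqrt{nb/\delta}\big)s=O(\delta n+b^7\delta^{-6})s=O(\delta n+b^8)s .$$
Adding the costs proves the lemma. ∎

### 4.5 PROOF OF LEMMA 5

**The atoms.** Let $P$ be pooled with pooled parent $P'$. An edge that is light for $P$ is light for $P'$, so the descent for $P'$ stops no later than the descent for $P$. It follows that each block of $P$ lies in a block of $P'$. If the latter is a bundle at $v$, the former is either a bundle at $v$ or lies in one subtree of $v$.

By induction from the top, each atom is therefore a whole block of type (a) or (b), or a union of subtrees of a bundle. Each bundle is divided into at most $m^J$ atoms.

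At most $Jb^3$ heavy edges leave any node. Each block is determined by its stopping node, which is reached using at most $h$ light edges. Over all calls for $P$, the number of atoms is thus at most
$$m^J\,\Phi\,(K+1)\,2^K(Jb^3)^KB^h\le Z .$$

**Waste.** Fix a pooled $P$ of level $j$. We sum the bound of Lemma 4 over its atoms, in units of $s_{j-1}$. The terms $\delta f$ and $\delta a_Q$ total at most $2\delta n_P$. The terms $\min\{a_Q,\delta^{-11}\lambda_Q\}$ depend on the type of block.

- *Type (a).* By (O1), a single stamp carries at most $9b^2+n_P/R$ children's arcs. These atoms contribute at most $Z(9b^2+n_P/R)$.
- *Type (b).* Lightness is determined by the outline alone. A stamp ends in such a block only if the first $h$ light edges on its path all leave nodes that are not parallel. This has probability at most $(1-\rho)^h\le\delta$. The expected contribution is at most $\delta n_P$.
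- *Type (c).* In a bundle at $v$, greedy dealing gives $\lambda_Q\le a_Q/m+\mu_P(v)/b^3$. Since $\sum_v\mu_P(v)\le Kn_P$ over internal nodes, the contribution is at most
$$\delta n_P+9b^2m^J\delta^{-11}Kn_P/b^3\le2\delta n_P .$$

An atom is a union of at most $B$ intervals of stamps, so (O3) bounds its imbalance by $2B(2+4n_P/R)$. Splicing a closed route costs $O(b)$ units per atom. Since $ZBb/R\le\delta$, the expected waste added at $P$ is
$$O(\delta n_P+ZBb^8)s_{j-1}=O(\delta n_Ps_{j-1}+\delta\Theta s_j).$$

Alg. 2 adds waste only at pooled children. For a pooled child $Q$ of level $j$, it adds $O(|F_Q|s_j)$. The total expected waste is therefore at most a constant times the charge, which is $O(T/K)$.

**Order.** By (O2) and (O3), a region has an arc in every phase in which it contains a visit. So the recursion includes every visit exactly once, within its own phase.

Let $E$ be a tile or exact region with a pooled parent. We claim that if two arcs of $E$ have stamps $t\prec t'$, their routes are executed in that order. This is immediate for different phases. Within a phase, we argue upward through the consecutive pooled ancestors of $E$.

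If the stamps are in the same atom, they are in the same group, because stamps in different groups are incomparable. Lemma 4 then preserves their order.

Suppose they are in different atoms. An atom consists of all stamps below one node, or below some children of a parallel node. Hence any stamp outside an atom has the same $\prec$ relation to all stamps inside it. The atom containing $t$ therefore has the smaller least stamp, and comes first. This proves the claim.

Finally, start at an active tile and move up for as long as the parent is exact. Let $E$ be the region reached. Two successive visits to the tile either occur in the correct order within the route of one arc of $E$, or belong to arcs of $E$ with stamps $t<t'$.

If $E$ is the root, their order is correct. Otherwise it is correct whenever $t\prec t'$, which fails with probability at most $\rho$. There are at most $c$ such pairs, so the tile is spoiled with probability at most $c\rho=\epsilon$. ∎

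### 4.6 PROOF OF THEOREM 1

Let $v$ be the value of the best outline. Lemmas 1 and 2, with the loss from idle tiles, give $V^*\le v+12\epsilon T=\bar V$.

By (1), the policy finishes the visits of phase $p$ by time $(p+1)\Delta+W$. Each reward in them is discounted by a factor of at least
$$\gamma^{p\Delta}\big(1-(\Delta+W)/H\big).$$
Different tiles involve different sites, so their expected rewards add. Hence $V^\pi\ge\underline V$.

The shortfall $v-\underline V$ is nonnegative. It is at most the value of the spoiled tiles plus $T(\Delta+W)/H$. By Lemma 5, $E[W]\le\epsilon H$ once $K$ is large enough, and the expected shortfall is then at most $4\epsilon T$. By Markov's inequality, step 3 of alg. 1 succeeds with probability at least $1/2$ on each attempt.

The final gap is at most $20\epsilon T\le 80\epsilon\ln(1/\epsilon)H$, and rescaling $\epsilon$ gives the stated accuracy.

Serialization takes time polynomial in $T$. By Lemma 3, the total expected time is $\exp(T^{O(\log K/K)})\sigma^{O(1)}$, which is $2^{O(H^\beta)}\sigma^{O(1)}$ for large $K$.

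Finally, if $k\le\epsilon H$, any policy suffices, with $\underline V=0$ and $\bar V=k$. Otherwise $H<k/\epsilon$. We may therefore replace $H$ by $\min(H,k)$ in the exponent. ∎

## 5 THE *ROCKSAMPLE* PROBLEM

In *RockSample*, each rock is independently good or bad. Sampling a rock from its cell pays $10$ or $-10$ accordingly, and leaves the rock bad. Exiting the map pays 10. A check made at distance $d$ reports the true type with probability $\eta(d)$, and otherwise reports a fair coin flip. We allow any layout, any discount, and any nonincreasing efficiency $\eta$, given as a table.

**Corollary.** *For fixed $\epsilon,\beta>0$, a policy for* RockSample[$n,k$] *with certified regret at most $10\epsilon H$ can be found in expected time $2^{O(\min(H,k)^\beta)}\,\mathrm{poly}(\sigma)$.*

*Proof.* Divide rewards by 10 and make each rock a site. For every distance $d$, give it a check of efficiency $\eta(d)$, available within distance $d$. A closer rover can reproduce this check by adding noise to its reading. The first sample of a rock pays $\max(0,2p-1)$, where $p$ is the posterior probability that the rock is good. Afterward the site is inert. Both assumptions of Section 2 hold with $r=0$.

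Any *RockSample* policy can be imitated in this model, losing at most the exit reward of 1. Conversely, a policy for the model can be executed in *RockSample* by skipping unprofitable samples and operations on inert sites. This only brings nonnegative expected rewards earlier.

Apply Theorem 1 with accuracy $\epsilon/2$ and add 1 to $\bar V$. This suffices when $H\ge2/\epsilon$. For smaller $H$, use exhaustive search. ∎

The guarantee becomes a $(1-O(\epsilon))$-approximation whenever $V^*=\Omega(H)$. For example, suppose every square of some fixed size contains a rock, $n^2=\Omega(H)$, and $\eta(0)=1$. A sweep that checks each rock in place then earns $\Omega(H)$.

Some approximation is unavoidable for the general class. Put a site with a single reward of 1 at each vertex of a $k$-vertex grid graph, and take $r=0$ and $H=k$. The value equals $\sum_{i<k}\gamma^{2i}$ if a Hamiltonian path begins at the rover's cell. Otherwise it is smaller by $\Omega(1/H)$. Computing the value to that accuracy is therefore NP-hard [Itai et al., 1982].

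## 6 RELATED WORK

Earlier work falls into three groups, summarized in fig. 1.

| Method | Setting | Guarantee | Time bound |
|---|---|---|---|
| HSVI | any POMDP | regret $\epsilon H$ | exponential in $H$ |
| [Hsu et al., 2007] | any POMDP | regret $\epsilon H$ | polynomial in a covering number |
| [Guha and Munagala, 2013] | bandits in a metric space | factor $4+\epsilon$ | polynomial |
| [Chen and Har-Peled, 2008] | deterministic sites in the plane | factor $1+\epsilon$ | polynomial |
| TOP | hidden sites on a grid | regret $\epsilon H$ | $2^{O(\min(H,k)^\beta)}\,\mathrm{poly}$ |

Figure 1: Related guarantees, for fixed $\epsilon$.

The first group consists of general POMDP planners. The bounds for HSVI and for sparse sampling [Kearns et al., 2002] are exponential in $H$. Covering numbers are exponential on dense *RockSample* instances, because different sets of sampled rocks give well-separated beliefs. Quasipolynomial planning is possible for observable POMDPs [Golowich et al., 2023] and decodable POMDPs [Dobson et al., 2026]. *RockSample* has two observations and exponentially many states, so it does not meet these conditions with useful parameters.

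The second group, the closest to our model, studies independent stochastic processes with travel costs. [Guha and Munagala, 2013] treat Bayesian bandits with separate budgets for travel and plays, and [Li and Liu, 2022] treat Markov games with switching costs. Both obtain constant factors. [Bansal and Nagarajan, 2015] show that the benefit of adaptivity in stochastic orienteering is unbounded in general metrics. These models allow arbitrary metrics but have no remote sensing. We know of no earlier subexponential scheme that approaches the adaptive optimum for our class.

The third group concerns deterministic routing. [Blum et al., 2007] give a constant factor for discounted rewards. Our hierarchy and ports descend from the Euclidean schemes of [Arora, 1998] and [Mitchell, 1999], but we cannot use their bounds on the number of crossings.

Several tools are borrowed. Shifting a tiling is due to [Hochbaum and Maass, 1985]. Giving up a small fraction of precedence constraints according to the digits of time stamps follows the depth reduction of [Valiant, 1977]. Random starting rounds follow [Leighton et al., 1994], and (4) is Doeblin's classical argument. Our contributions are the localization of adaptive sensing, the outline relaxation, and its serialization.

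## 7 CONCLUSION

TOP computes certified policies for rover exploration POMDPs in time exponential only in an arbitrarily small power of the horizon or the number of sites. It needs no assumption on the layout or on the informativeness of the sensors. Its policy is a fixed sequence of tile visits with one constant-depth decision tree per tile, and it never forms a belief over the joint state space.

Three questions remain open. We do not know whether polynomial time is possible for fixed $\epsilon$, or whether a multiplicative guarantee holds when rewards are sparse. We also do not know how to handle obstacles, since our serialization assumes that nearby cells are joined by short paths.

## References

- S. Arora (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *JACM*.
- N. Bansal and V. Nagarajan (2015). On the adaptivity gap of stochastic orienteering. *Mathematical Programming*.
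- A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson and M. Minkoff (2007). Approximation algorithms for orienteering and discounted-reward TSP. *SIAM J. Computing*.
- K. Chen and S. Har-Peled (2008). The Euclidean orienteering problem revisited. *SIAM J. Computing*.
- O. Dobson, V. Jog and C. H. M. Shiu (2026). Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778.
- N. Golowich, A. Moitra and D. Rohatgi (2023). Planning and learning in partially observable systems via filter stability. *STOC*.
- S. Guha and K. Munagala (2013). Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.
- D. Hochbaum and W. Maass (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *JACM*.
- D. Hsu, W. S. Lee and N. Rong (2007). What makes some POMDP problems easy to approximate? *NIPS*.
- A. Itai, C. Papadimitriou and J. Szwarcfiter (1982). Hamilton paths in grid graphs. *SIAM J. Computing*.
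- M. Kearns, Y. Mansour and A. Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
- F. T. Leighton, B. Maggs and S. Rao (1994). Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*.
- J. Li and D. Liu (2022). Multi-token Markov game with switching costs. arXiv:2107.05822.
- J. Mitchell (1999). Guillotine subdivisions approximate polygonal subdivisions. *SIAM J. Computing*.
- T. Smith and R. Simmons (2004). Heuristic search value iteration for POMDPs. *UAI*. arXiv:1207.4166.
- L. Valiant (1977). Graph-theoretic arguments in low-level complexity. *MFCS*.
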